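# When do class weights and cutoffs produce the same classifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Receiver Operating Characteristic (ROC) curve can be traced by refitting a classifier under varying class weights, or by fitting once and moving the cutoff. For logistic regression, it is classical that the two methods agree when the model is true. We determine exactly when they agree without this assumption. At the population level, they produce the same classifiers at matching weights and cutoffs if and only if the fitted score is multicalibrated with respect to the features. With one feature, this means that the logistic model is true. It is enough that the fitted slope be constant on a set of weights $W$ with $\sum_{w\in W}\sqrt{w(1-w)}=\infty$, and this condition on $W$ is sharp. For symmetric log-concave classes, agreement implies that both methods attain the optimal ROC curve over linear classifiers wherever both error rates are below one half. Finally, if the weighted method finds the Bayes classifier at every weight, then either the logistic model is exactly true, or the fitted odds err by more than a factor of two in both directions.

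## 1 Introduction

In binary classification, false positives and false negatives often carry different costs, so one wants a family of classifiers that trade the false positive rate (FPR) against the true positive rate (TPR). The *weighted method* obtains such a family by minimizing a weighted loss once for each class weight. The *cutoff method* minimizes the loss once and then varies the intercept. Liu and Zhu [2022] introduced the optimal ROC curve over a model space as the target of both methods. They gave each method its own notion of correct specification, and showed that both can miss the target under misspecification.

We ask when the repeated fitting in the weighted method changes nothing. For logistic regression, one sufficient condition is well known. If the true log-odds are linear, reweighting the classes only shifts the intercept [Anderson, 1972; Prentice and Pyke, 1979], so it amounts to moving the cutoff [Elkan, 2001]. Our main result is the converse: the methods agree precisely when the fitted score is multicalibrated in the sense of Hébert-Johnson et al. [2018]. This needs only finite first moments and nondegeneracy. We also characterize the sets of weights on which it suffices to compare slopes.

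We then turn to consistency. Agreement is necessary for the cutoff classifiers to minimize the corresponding weighted errors among linear classifiers. Under a shape condition, it is sufficient for them to lie on the optimal ROC curve over that space. For the weighted method, we show that correct specification tolerates no small departure from the logistic model. Liu and Zhu [2022] describe the requirement for the cutoff method as generally the stronger of the two. Near a logistic model, the order is reversed.

The closest earlier work concerns case-control sampling. Scott and Wild [1986], Xie and Manski [1989], and Fithian and Hastie [2014] explain that a misspecified logistic fit generally depends on the class ratio, and Bach et al. [2006] exploit such dependence to improve ROC curves. Nagelkerke et al. [2005] base a goodness-of-fit test on it. We know of no previous description of the distributions for which the dependence disappears.

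Two related characterizations vary something other than the class weight. Kagan [2001] singles out the logistic link among all links by its invariance under case-control sampling. Buja et al. [2019] characterize well-specified regression functionals by invariance under *all* reweightings of the features. Here the link is fixed and there is only a one-parameter family of reweightings. Multicalibration has also been characterized through loss minimization by Gopalan et al. [2023] and Globus-Harris et al. [2023], whose conditions allow a separate fit on each level set of the score. Our conditions concern only the slopes, or only the decision boundaries, of ordinary weighted fits. Each leaves an unknown function of the weight, and the main work is to eliminate it.

Section 2 characterizes agreement, and Section 3 treats ROC curve estimation. Section 4 gives examples, and Section 5 discusses limitations. The supplementary material contains the proofs.

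## 2 Agreement of the two methods over a linear model space

Let $(X,Y)\in\mathbb R^p\times\{-1,1\}$, and write $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $p^\pm=\mathbb P(Y=\pm1)$. Define the measures $Q_+=\eta\,\mathbb P_X$ and $Q_-=(1-\eta)\mathbb P_X$, and put
$$\tilde x=(1,x^\top)^\top,\qquad \sigma(z)=\frac1{1+e^{-z}},\qquad t_w=\log\frac w{1-w}.$$
Let $\mathcal F$ be the set of affine functions and $\mathcal H=\{\mathrm{Sign}(f):f\in\mathcal F\}$, where $\mathrm{Sign}(z)=1$ for $z>0$ and $-1$ otherwise. The coordinates of $X$ may be any finite basis expansion of the raw features.

We make three standing assumptions: $\mathbb E\|X\|<\infty$; no nonzero $f\in\mathcal F$ satisfies $Yf(X)\ge0$ almost surely; and the two class means of $X$ differ.

For $w\in(0,1)$ and the logistic loss $V(z)=\log(1+e^{-z})$, the weighted method solves
$$\underset{f\in\mathcal F}{\text{minimize}}\quad(1-w)\int V(f)\,dQ_++w\int V(-f)\,dQ_-. \tag{1}$$
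The objective is strictly convex and coercive. Its minimizer $f_w$ is the unique solution of
$$\int\tilde x\,\sigma(-f_w)\,dQ_+=e^{t_w}\int\tilde x\,\sigma(f_w)\,dQ_-. \tag{2}$$
The slope $\beta_w$ of $f_w$ is nonzero because the class means differ. At weight $w$, the weighted method uses $\mathrm{Sign}(f_w)$. The cutoff method thresholds the fitted probability $\sigma(f_{1/2})$ at $w$, and so uses $\mathrm{Sign}(f_{1/2}-t_w)$.

**Definition 1** *(Multicalibration [Hébert-Johnson et al., 2018; Gopalan et al., 2023]) A function $f\in\mathcal F$ is multicalibrated if*
$$\mathbb E\big[\tilde X\{\eta(X)-\sigma(f(X))\}\mid f(X)\big]=0\quad\text{almost surely}.$$

Equivalently, $\mathbb P(Y=1\mid f(X))=\sigma(f(X))$, and the two classes have the same mean on almost every level set of $f$.

**Theorem 1** *The following are equivalent.*

*(a) $f_{1/2}$ is multicalibrated.*

*(b) $f_w=f_{1/2}-t_w$ for all $w\in(0,1)$.*

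*(c) There is $g\in\mathcal F$ such that $\mathrm{Sign}(f_w)=\mathrm{Sign}(g-t_w)$ on $\mathbb R^p$ for all $w\in(0,1)$.*

*(d) $\beta_w$ is constant on a set $W\subseteq(0,1)$ with $\sum_{w\in W}\sqrt{w(1-w)}=\infty$.*

*If $p=1$, they hold if and only if $\eta(X)=\sigma(f(X))$ almost surely for some $f\in\mathcal F$.*

We say that the two methods *agree* when these conditions hold. The substance of the theorem lies in (c) and (d). Condition (c) says nothing about the scale of $f_w$, and (d) says nothing about its intercept. Any interval of weights qualifies in (d), as does $\{1/j^2:j\ge2\}$. For bounded features, (c) can be weakened in a similar way.

**Corollary 1** *Let $X$ be bounded and $g\in\mathcal F$. Suppose that, for infinitely many $w$, the set $\{g=t_w\}$ meets the interior of the support of $X$ and $\mathrm{Sign}(f_w(X))=\mathrm{Sign}(g(X)-t_w)$ almost surely. Then the two methods agree.*

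The next result shows that no other set of weights can be used in (d).

**Theorem 2** *Let $W\subseteq(0,1)$ be nonempty with $\sum_{w\in W}\sqrt{w(1-w)}<\infty$. There is a distribution with $p=1$ and positive continuous class densities such that $\beta_w=1$ for all $w\in W$, but $\eta$ is not monotone. For this distribution, neither method recovers the optimal ROC curve over all measurable classifiers.*

Together, the theorems describe what a comparison of slopes across class weights can detect. On a set with divergent sum, it detects every failure of multicalibration and nothing else. On any other set, it can miss even a nonmonotone regression function.

The choice of loss matters. For $V(z)=e^{-z}$, substituting $f=g-t_w/2$ into (1) gives a constant multiple of the unweighted risk of $g$. With that loss, reweighting only shifts the intercept, whatever the distribution.

## 3 Consequences for ROC curve estimation

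Following Liu and Zhu [2022], one FPR-TPR pair *dominates* another if they differ and the first has no larger FPR and no smaller TPR. The optimal ROC curve $\gamma(\mathcal H)$ consists of the undominated pairs generated by $\mathcal H$.

### 3.1 Cutoff method

We begin with a simple necessary condition. Its proof uses the representation of proper losses as mixtures of weighted errors [Schervish, 1989].

**Proposition 1** *Let $f\in\mathcal F$. Suppose that, for almost every $w$, $\mathrm{Sign}(f-t_w)$ minimizes the weighted error $(1-w)p^+(1-\mathrm{TPR})+wp^-\mathrm{FPR}$ over $\mathcal H$. Then $f=f_{1/2}$ and the two methods agree.*

Thus any variation of $\beta_w$ shows that some cutoff classifier has larger weighted error than another linear classifier. In the other direction, multicalibration is known to give optimality guarantees for convex losses, but not for nonconvex losses in general [Gopalan et al., 2022]. A shape condition yields one for the ROC curve.

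**Theorem 3** *Suppose that each class has a log-concave density that is symmetric about its mean. If the two methods agree, then every point of their common ROC curve with $\mathrm{FPR}<1/2<\mathrm{TPR}$ belongs to $\gamma(\mathcal H)$.*

The two densities may have different shapes, and the logistic model need not be true.

### 3.2 Weighted method

Liu and Zhu [2022] call $\mathcal F$ *correctly specified for the weighted method* if $\{f_w>0\}=\{\eta>w\}$ up to a $\mathbb P_X$-null set whenever $\mathbb P(\eta(X)=w)=0$. We require this only for $w\in(0,1)$, where (1) has a solution. They call $\mathcal F$ *correctly specified for the cutoff method* if the fitted function is a strictly increasing transformation of $\eta$.

The first condition is the analogue of Theorem 1(c) with $g$ replaced by the true log-odds, which need not be linear. To analyze it, consider the ratio of fitted to true odds after correcting for the weight,
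$$\rho_w(x)=e^{f_w(x)+t_w}\,\frac{1-\eta(x)}{\eta(x)}.$$

**Theorem 4** *Assume $\mathbb E\|X\|^2<\infty$ and $\mathbb E[\{\eta(X)(1-\eta(X))\}^{-1}]<\infty$, and let $\mathcal F$ be correctly specified for the weighted method. Suppose that either $\rho_w(X)\ge1/2$ almost surely for all $w$, or $\rho_w(X)\le2$ almost surely for all $w$. Then $\eta(X)=\sigma(f_{1/2}(X))$ almost surely.*

The factor two depends on neither the dimension nor the distribution. In particular, the theorem applies near every logistic model with bounded features.

**Corollary 2** *Fix a distribution $\mathbb P_X$ whose support is bounded and lies in no hyperplane, and a nonconstant $g\in\mathcal F$. There is $\varepsilon>0$ such that, whenever $\eta=\sigma(\lambda)$ with $\|\lambda-g\|_{L^\infty(\mathbb P_X)}<\varepsilon$, the space $\mathcal F$ is correctly specified for the weighted method if and only if $\lambda$ is almost surely affine.*

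In this neighborhood, correct specification for the weighted method therefore implies it for the cutoff method. The converse fails. For $p=1$, the slope has the sign of the difference of class means (see Section A), so every strictly increasing $\eta$ is correctly specified for the cutoff method.

## 4 Examples

**Example 1 (Gaussian classes).** Let the classes be normal with nonsingular covariances $\Sigma_\pm$ and mean difference $\Delta\ne0$. A score with slope $\beta\neq0$ is calibrated for a suitable intercept exactly when $\beta^\top\Sigma_+\beta=\beta^\top\Sigma_-\beta=\beta^\top\Delta$. Given this, the class means on its level sets coincide exactly when $\Sigma_+\beta=\Sigma_-\beta=\Delta$. Hence the methods agree if and only if
$$\Sigma_+^{-1}\Delta=\Sigma_-^{-1}\Delta.$$
For $p\ge2$, this allows quadratic log-odds. It fails in the quadratic discriminant example of Liu and Zhu [2022], where the two sides are $(-2,6)^\top/7$ and $(38,8)^\top/7$.

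**Example 2 (Limits of Theorem 3).** Let $p^\pm=1/2$ and $X=(Z,U)$, where $Z\mid Y\sim N(Y/4,1)$. Given $Y$, let $U$ have mean zero and be independent of $Z$. Then $Z/2$ is multicalibrated, so the methods agree.

First let $U$ be $N(0,1)$ in the negative class and $N(0,s^2)$ in the positive class. At any fixed positive FPR, thresholding $U$ gives a TPR tending to $1/2$ as $s\to\infty$. So Theorem 3 does not extend to $\mathrm{TPR}<1/2$, nor, after exchanging the classes, to $\mathrm{FPR}>1/2$.

Next let $U=Y(1-E)$, with $E$ an independent standard exponential variable. Both classes are log-concave. The classifier $\mathrm{Sign}(U)$ generates $(1/e,1-1/e)$, which dominates the pair $(0.401\ldots,0.598\ldots)$ generated by $\mathrm{Sign}(Z)$. So symmetry cannot be dropped.

## 5 Discussion

For linear logistic regression, refitting under class weights is redundant exactly when the score is multicalibrated. Comparing the weighted and cutoff methods therefore gives information about the optimal ROC curve without minimizing a nonconvex loss.

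Our results concern exact agreement at the population level, and we give no finite-sample power guarantees. Theorem 1(c) also matches weight $w$ with cutoff $t_w$. Some restriction on the matching is necessary, since for $p=1$ every weighted classifier is a cutoff classifier at some threshold. Finally, we have not optimized the factor two in Theorem 4, and we do not know whether the hypothesis on $\rho_w$ can be removed.

## References

- Anderson, J. A. (1972). Separate sample logistic discrimination. *Biometrika*.
- Bach, F., Heckerman, D., and Horvitz, E. (2006). Considering cost asymmetry in learning classifiers. *JMLR*.
- Bobkov, S. (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*.
- Buja, A., et al. (2019). Models as approximations II. *Statistical Science*.
- Elkan, C. (2001). The foundations of cost-sensitive learning. *IJCAI*.
- Fithian, W., and Hastie, T. (2014). Local case-control sampling. *Annals of Statistics*.
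- Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. (2023). Multicalibration as boosting for regression. *ICML*.
- Gopalan, P., Kalai, A., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.
- Gopalan, P., Kim, M., and Reingold, O. (2023). Swap agnostic learning, or characterizing omniprediction via multicalibration. *NeurIPS*.
- Gouriéroux, C., Laurent, J.-P., and Scaillet, O. (2000). Sensitivity analysis of values at risk. *J. Empirical Finance*.
- Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration. *ICML*.
- Kagan, A. (2001). A note on the logistic link function. *Biometrika*.
- Lagoa, C., Li, X., and Sznaier, M. (2005). Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optimization*.
- Liu, R., and Zhu, Y. (2022). On the consistent estimation of optimal Receiver Operating Characteristic (ROC) curve. *NeurIPS*.
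- Meyer, M., and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata*.
- Nagelkerke, N., Smits, J., le Cessie, S., and van Houwelingen, H. (2005). Testing goodness-of-fit of the logistic regression model in case-control studies using sample reweighting. *Statistics in Medicine*.
- Prentice, R., and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika*.
- Schervish, M. (1989). A general method for comparing probability assessors. *Annals of Statistics*.
- Scott, A., and Wild, C. (1986). Fitting logistic models under case-control or choice based sampling. *JRSS B*.
- Xie, Y., and Manski, C. (1989). The logit model and response-based samples. *Sociological Methods & Research*.

# Supplementary Material

## A Supporting lemmas

Let $\mu_\pm$ be nonzero finite measures on $\mathbb R$ with finite first moments. Define
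$$G_\pm(m)=\int\sigma(\pm(m-z))\,d\mu_\pm,\qquad M_\pm(m)=\frac{\int z\,\sigma(\pm(m-z))\,d\mu_\pm}{G_\pm(m)},\qquad T=\log\frac{G_+}{G_-}.$$
These functions are smooth, and $T$ is an increasing bijection of $\mathbb R$.

Suppose that $\mu_\pm$ are the images of $Q_\pm$ under a nonconstant $Z\in\mathcal F$. Then $Z-m$ minimizes (1) over the span of $1$ and $Z$ if and only if
$$T(m)=t_w\quad\text{and}\quad M_+(m)=M_-(m). \tag{S1}$$
Reweighting by a decreasing function lowers a mean, and reweighting by an increasing function raises it. Hence $M_+\le\mathbb E(Z\mid Y=1)$ and $M_-\ge\mathbb E(Z\mid Y=-1)$. For $p=1$, (S1) then shows that $\beta_w$ has the sign of the difference of class means.

We will use the kernel $k(x)=x/(e^x-1)$, with $k(0)=1$. It satisfies $0<k(x)\le1+|x|$ on $\mathbb R$.

The first lemma is the classical uniqueness argument behind the Müntz–Szász theorem.

**Lemma S1.** *Let $\nu_1,\nu_2$ be nonnegative measures on $\mathbb R$ with $\int\sigma(-z)\,d\nu_j<\infty$. Suppose that $\int\sigma(m-z)\,d\nu_1=\int\sigma(m-z)\,d\nu_2$ on a set of $m$ with $\sum e^{-|m|/2}=\infty$. Then $\nu_1=\nu_2$.*

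**Proof of Lemma S1.** On $\operatorname{Re}\xi>0$, the functions $A_j(\xi)=\int(\xi+e^z/\xi)^{-1}d\nu_j$ are analytic with nonnegative real part. Also $A_j(e^{m/2})=e^{-m/2}\int\sigma(m-z)\,d\nu_j$. Thus $(1+A_1)^{-1}-(1+A_2)^{-1}$ is bounded and analytic, and its zeros $\xi=e^{m/2}$ violate the Blaschke condition $\sum\xi/(1+\xi^2)<\infty$. So $A_1=A_2$, and uniqueness of the Stieltjes transform gives $\nu_1=\nu_2$. ∎

**Lemma S2.** *Let $\Gamma_1,\Gamma_2$ be the first and second marginals of the finite measure $k(z-z')\,\mu_+(dz)\mu_-(dz')$. Then*
$$G_+(m)G_-(m)\{M_+(m)-M_-(m)\}=\int\sigma(m-z)\,d(\Gamma_2-\Gamma_1)(z).$$

**Proof of Lemma S2.** Integrate the identity
$$(z-z')\,\sigma(m-z)\sigma(z'-m)=k(z-z')\{\sigma(m-z')-\sigma(m-z)\}$$
against $\mu_+\otimes\mu_-$. ∎

The next lemma is the key step. It is a boundary-point argument of Hopf type.

**Lemma S3.** *Suppose that $M_+(m^\star)=M_-(m^\star)$. If $M_+\le M_-$ on $\mathbb R$, then $T'(m^\star)\ge1$. If $M_+\ge M_-$ on $\mathbb R$, then $T'(m^\star)\le1$.*

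**Proof of Lemma S3.** The function $k$ is analytic on $|\operatorname{Im}x|<2\pi$, with at most linear growth on closed substrips. Hence
$$L_+(\zeta)=\int k(z-\zeta)\,d\mu_+,\qquad L_-(\zeta)=\int k(\zeta-z)\,d\mu_-$$
are analytic there. They are positive on $\mathbb R$, and substitution gives
$$L_\pm(m+i\pi)=\pm G_\pm(m)\{m-M_\pm(m)+i\pi\}. \tag{S2}$$
For $|\operatorname{Im}x|<\pi$, we have $k(x)=\int_0^1(1-s+se^x)^{-1}ds$, so $\operatorname{Im}k(x)$ and $\operatorname{Im}x$ have opposite signs. With (S2), this gives $\operatorname{Im}L_+>0>\operatorname{Im}L_-$ for $0<\operatorname{Im}\zeta\le\pi$.

Using principal logarithms, we can therefore define
$$\Lambda(\zeta)=\operatorname{Log}L_+(\zeta)-\operatorname{Log}L_-(\zeta)-\zeta,$$
which is analytic on a neighborhood of the strip $0\le\operatorname{Im}\zeta\le\pi$. Its imaginary part is bounded on the strip and vanishes on $\mathbb R$. By (S2),
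$$\Lambda(m+i\pi)=T(m)-m+\operatorname{Log}(m-M_+(m)+i\pi)-\operatorname{Log}(m-M_-(m)+i\pi). \tag{S3}$$
Since $\arg(a+i\pi)$ decreases in $a$, the imaginary part of (S3) has the sign of $M_+(m)-M_-(m)$.

Suppose that $M_+\le M_-$. The maximum principle for bounded harmonic functions gives $\operatorname{Im}\Lambda\le0$ on the strip, with equality at $m^\star+i\pi$. The vertical derivative of $\operatorname{Im}\Lambda$ at that point is thus nonnegative. By the Cauchy–Riemann equations, $\operatorname{Re}\Lambda'(m^\star+i\pi)\ge0$.

Because $M_+-M_-$ is maximal at $m^\star$, we also have $M_+'(m^\star)=M_-'(m^\star)$. Differentiating (S3) gives $\Lambda'(m^\star+i\pi)=T'(m^\star)-1$, which proves the first claim. Reversing the inequalities proves the second. ∎

The last lemma is a nonlinear inequality of Hardy type.

**Lemma S4.** *Let $y:(0,\infty)\to[1/2,\infty)$ be continuously differentiable with $y(1)=1$. Put $\psi=(y-1)/(s+y)$ and $R=1-\psi$. For $0<s_0<s_1$, the integral $I=\int_{s_0}^{s_1}\psi'(\log y)'\,ds$ satisfies $I\ge-3$. If $s_0<1<s_1$, then $I\ge\frac14\int_{s_0}^{s_1}R'^2/R\,ds$.*

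**Proof of Lemma S4.** Let $P=1+s\psi=y(1+s)/(s+y)$, so that $y=P/R$. The number $P$ lies between $y$ and $1$, and $R$ lies between $1/y$ and $1$. Hence $0<R\le2$ and $v:=\sqrt P-1>-0.3$. With $J(v)=4v-2v^2/(1+v)$, differentiation gives
$$\psi'(\log y)'=\frac{R'^2}R+\frac{4(sv')^2-J(v)\,sv'}{s^3}. \tag{S4}$$

Define $\Xi(v)=2v^2$ for $v\ge0$. For $0\le a\le0.3$, define $\Xi(-a)=2\omega(a)^2$, where $\omega(a)=a-a^2/2-2a^3$. Then $\Xi$ is continuously differentiable and $0\le\Xi(v)\le2v^2$. We claim that
$$(J+\Xi')^2\le32\,\Xi. \tag{S5}$$
For $v\ge0$, this follows from $0\le J+\Xi'\le8v$. For $v=-a$, we have $\omega,\omega'\ge0$, so (S5) is equivalent to
$$a+\frac{a^2}2+\frac{a^3}{2(1-a)}\le\omega(2-\omega')=a+\frac{a^2}2+a^3\Big(\frac72-5a-12a^2\Big).$$
This holds because $1/(2(1-a))\le5/7<0.92\le7/2-5a-12a^2$.

By (S5), $4r^2-(J+\Xi')r+2\Xi\ge0$ for every real $r$. Taking $r=sv'$ shows that the last term of (S4) is at least the derivative of $\Xi(v(s))/s^2$. Therefore
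$$I\ge\int_{s_0}^{s_1}\frac{R'^2}R\,ds-\frac{2v(s_0)^2}{s_0^2}.$$
Now $v/s=(1-\sqrt R)\cdot(1+\sqrt R)/(1+\sqrt P)$. The last ratio is at most $1$ if $y\ge1$. If $y<1$, then $P\le1$ and $R\le2P$, so it is at most $(1+\sqrt2)/2$. Hence
$$I\ge\int_{s_0}^{s_1}\frac{R'^2}R\,ds-3\big(1-\sqrt{R(s_0)}\big)^2\ge-3.$$
If $s_0<1<s_1$, then $R(1)=1$ and the Cauchy–Schwarz inequality give $4(1-\sqrt{R(s_0)})^2\le\int_{s_0}^1R'^2/R\,ds$. This yields the second bound. ∎

## B Proofs

**Proof of Theorem 1.** Clearly (b) implies (c) and (d). We prove three further implications. For $f\in\mathcal F$ and $t=t_w$, equation (2) for the function $f-t$ reads
$$\int\tilde x\,\sigma(t-f)\,dQ_+=\int\tilde x\,\sigma(t-f)e^f\,dQ_-. \tag{S6}$$

*(a) implies (b).* Take $f=f_{1/2}$. The difference of the two sides of (S6) is
$$\mathbb E\big[\tilde X(\eta-\sigma(f))\,\sigma(t-f)/\sigma(-f)\big].$$
The last ratio is a bounded function of $f$, so the difference vanishes.

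*(d) implies (a).* Write $f_w=Z-m_w$ for $w\in W$, where $Z=\beta^\top x$, and let $\mu_\pm$ be the images of $Q_\pm$ under $Z$. Each $m_w$ satisfies (S1), so these numbers are distinct.

We first show that $\sum_We^{-|m_w|/2}=\infty$. This is clear if the $m_w$ have a finite limit point, so suppose they do not. Since $\sqrt{w(1-w)}\le e^{-|t_w|/2}$, we may assume that $\sum_{t_w>0}e^{-t_w/2}=\infty$, replacing $(Y,Z,w)$ by $(-Y,-Z,1-w)$ if necessary. The corresponding $m_w$ tend to $+\infty$.

With $K=\mathbb E(Z\mid Y=1)$, we have $M_-(m_w)=M_+(m_w)\le K$. Equivalently,
$$\int(z-K)e^z\sigma(m_w-z)\,d\mu_-\le0.$$
The negative part of the integrand is uniformly bounded, so monotone convergence gives $\int e^zd\mu_-<\infty$. It follows that $T(m)-m$ tends to the finite limit $\log(p^+/\int e^zd\mu_-)$ as $m\to\infty$. Thus $t_w-m_w$ is bounded along these weights, and the sum diverges.

Lemmas S1 and S2 now give $\Gamma_1=\Gamma_2$, and hence $M_+\equiv M_-$. Both parts of Lemma S3 apply at every point, so $T(m)=m+a$ for a constant $a$. With $f=Z+a$, we obtain $f_w=f-t_w$ on $W$. Thus (S6) holds at each such $t_w$.

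Fix a coordinate $q$ of $\tilde x$, with positive and negative parts $q^\pm$. By (S6), Lemma S1 applies to the images under $f$ of
$$q^+Q_++q^-e^fQ_-\qquad\text{and}\qquad q^-Q_++q^+e^fQ_-,$$
so these images are equal. Integrating $\chi(z)\sigma(-z)$ against them gives $\mathbb E[q\,\chi(f)(\eta-\sigma(f))]=0$ for every bounded measurable $\chi$. So $f$ is multicalibrated, and $\chi=1$ shows that $f=f_{1/2}$.

*(c) implies (b).* Since $f_w$ is nonconstant, (c) gives $f_w=c(t)(g-t)$ with $t=t_w$ and $c(t)>0$. We must show that $c\equiv1$. Let $\mu_\pm$ be the images of $Q_\pm$ under $g$. By (2), with $c=c(t)$,
$$\int(1,z)\,\sigma(c(t-z))\,d\mu_+=e^t\int(1,z)\,\sigma(c(z-t))\,d\mu_-. \tag{S7}$$
The risk on the span of $1$ and $g$ is twice continuously differentiable wherever the slope is nonzero, because its Hessian integrand is then locally uniformly bounded. This Hessian is positive definite. The implicit function theorem therefore shows that $c$ is continuously differentiable.

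We next show that $c(t)\to1$ as $t\to\infty$. Put $D=\int\sigma(c(z-t))\,d\mu_-$, and choose $K$ with $\mu_\pm([-K,K])\ge p^\pm/2$. For $t\ge K$, the first coordinate of (S7) gives
$$p^+/4\le e^tD\le1.$$
Also $D\ge(p^-/4)e^{-c(t+K)}$, so $\liminf c\ge1$.

For the other bound, consider the probability measure $D^{-1}\sigma(c(z-t))\mu_-(dz)$. By (S7), its mean is at most $\mathbb E(g\mid Y=1)$. As its weight is increasing, its expected negative part is at most $\mathbb E(g^-\mid Y=-1)$. By Markov's inequality, it gives mass at least $1/2$ to $(-\infty,K']$, with $K'$ independent of $t$. Hence $D\le2e^{-c(t-K')}$, and $\limsup c\le1$. By symmetry, $c(t)\to1$ as $t\to-\infty$ too.

Suppose that $c$ exceeds $1$ somewhere. Then it attains a global maximum $b>1$ at some $t^\star$. Form $G_\pm,M_\pm,T$ from the images of $Q_\pm$ under $Z=bg$. Given $m$, choose $w$ with $t_w=T(m)$, and consider the risk (1) of $a+sZ$. Its gradient at $(a,s)=(-m,1)$ is
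$$\big(0,\;wG_-(m)\{M_-(m)-M_+(m)\}\big).$$
Its minimizer has $s=c(t_w)/b\le1$. If the second component were negative, convexity would make $(-m,1)$ a minimizer with nonzero gradient. Hence $M_+\le M_-$ everywhere. By (S1), equality holds at $m^\star=bt^\star$, so Lemma S3 gives $T'(m^\star)\ge1$.

On the other hand, take logarithms in the first coordinate of (S7) and differentiate at $t^\star$. Since $c'(t^\star)=0$, this gives $bT'(m^\star)=1$, contradicting $b>1$. The second part of Lemma S3 excludes a global minimum below $1$ in the same way. Thus $c\equiv1$, which is (b).

Finally, for $p=1$, conditioning on the nonconstant function $f_{1/2}(X)$ is the same as conditioning on $X$. This gives the last assertion. ∎

**Proof of Corollary 1.** Consider one of the given weights. If the halfspaces $\{f_w>0\}$ and $\{g>t_w\}$ differed, their symmetric difference would contain a nonempty open subset of the support. Hence $f_w$ is a positive multiple of $g-t_w$. These values of $t_w$ are bounded, so they have a limit point.

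As $X$ is bounded, the implicit function theorem makes $f_w$ real analytic in $t_w$. The $2\times2$ minors formed from the coefficient vectors of $f_w$ and $g-t_w$ therefore vanish identically. So $f_w=c(t_w)(g-t_w)$ for all $w$, where $c$ is continuous, never zero, and somewhere positive. This is condition (c). ∎

**Proof of Theorem 2.** Enumerate the values $t_w$, $w\in W$, as $t_j$. Then $\sum_je^{-|t_j|/2}<\infty$. Let $\phi$ be the standard normal density. Up to a common normalizing constant, we take $Q_\pm=\mu_\pm$, where
$$\mu_-(dz)=\phi(z+\tfrac12)\,dz,\qquad\mu_+(dz)=r(z)\phi(z-\tfrac12)\,dz,\qquad\tfrac12\le r\le\tfrac32.$$
The log-odds are $z+\log r(z)$. Also, $e^{T(m)-m}$ is a weighted average of $r$, so $|T(m)-m|\le1$.

*Step 1: a linear equation for $r$.* Let $\kappa(x)=e^{x/2}k(x)=(x/2)/\sinh(x/2)$. This function is even, and $|(\log\kappa)'|\le1/2$. Put
$$\varpi=\phi\cdot(\kappa*\phi),\qquad\Pi u=\frac{\kappa*(u\phi)}{\kappa*\phi}.$$
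In Lemma S2, the measure $\Gamma_1-\Gamma_2$ has density $e^{-1/4}\varpi\,(r-\Pi r)$.

The Markov operator $\Pi$ preserves the measure $\varpi(z)\,dz$. The bound on $(\log\kappa)'$ shows that $\varpi(z)\ge c_0\phi(z)e^{-|z|/2}$ and $\|(\Pi u)'\|_\infty\le\|u\|_\infty$. It also shows that every transition density of $\Pi$ is at least $c_0e^{-|z'|/2}\phi(z')$. Here $c_0>0$ is an absolute constant.

Thus $\Pi$ contracts oscillations by a fixed factor (Doeblin's condition). For bounded $q$ with $\int q\varpi=0$, the series $u=\sum_{n\ge0}\Pi^nq$ converges geometrically. It satisfies $u-\Pi u=q$ and $\|u\|_\infty\le C\|q\|_\infty$, with $C$ absolute.

*Step 2: prescribing zeros.* For $\mathbf m$ in $\mathcal K=\prod_j[t_j-1,t_j+1]$ and $N\ge1$, set
$$B(\zeta)=\prod_j\tanh^2\frac{m_j-\zeta}4,\qquad F(\zeta)=B(\zeta)\,e^{-\zeta^2}\,\frac{\cos N\zeta}{\cosh N\pi}.$$
The product converges locally uniformly on $|\operatorname{Im}\zeta|<2\pi$, uniformly in $\mathbf m$. On $|\operatorname{Im}\zeta|\le\pi$ we have $|B|\le1$, with equality on the boundary. Hence $|F(\zeta)|\le e^{\pi^2-(\operatorname{Re}\zeta)^2}$ on this strip.

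Let $d(z)=\pi^{-1}\operatorname{Im}F(z+i\pi)$. Integrating $F(\zeta)/(1-e^{\zeta-m})$ around the strip gives
$$\int\sigma(m-z)\,d(z)\,dz=F(m),\qquad m\in\mathbb R.$$
Letting $m\to\infty$ gives $\int d=0$. The function $q=d/\varpi$ is bounded uniformly in $\mathbf m$ and $N$. Take $u$ from Step 1 and put $r=1+\varepsilon u$, where the absolute constant $\varepsilon>0$ ensures $|\varepsilon u|\le1/2$. Since $F(m_j)=0$, Lemma S2 yields $M_+(m_j)=M_-(m_j)$ for every $j$.

*Step 3: matching the weights.* Write $T_{\mathbf m}$ for the resulting function $T$. The map
$$\mathbf m\mapsto\big(t_j-T_{\mathbf m}(m_j)+m_j\big)_j$$
sends the compact convex set $\mathcal K$ into itself. It is continuous in the product topology, by dominated convergence and the uniform convergence in Steps 1 and 2. The Schauder–Tychonoff theorem gives a fixed point. There (S1) holds for every $j$, so $\beta_w=1$ on $W$.

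*Step 4: nonmonotonicity.* Let $A(z)=B(z+i\pi)e^{-(z+i\pi)^2}$. On $[0,1]$, we have $|A|\ge1$, and $A,A'$ are bounded uniformly in $\mathbf m$. Consequently
$$\pi d'(z)=-N\operatorname{Re}\{A(z)e^{-iNz}\}+O(1).$$
The argument of $A$ has uniformly bounded variation on $[0,1]$. So, for large $N$, the number $A(z)e^{-iNz}$ is real and at least $1$ at some point of this interval. At that point $u'=q'+(\Pi u)'\le-c_1N+O(1)$, with $c_1>0$. The log-odds $z+\log r(z)$ thus decrease somewhere, while tending to $\pm\infty$ as $z\to\pm\infty$.

All slopes $\beta_w$ have the same sign, so both methods use only rules $\mathrm{Sign}(x-m)$. The ROC curve of these rules has slope proportional to $e^mr(m)$, so it is not concave. The optimal ROC curve over all measurable classifiers is concave [Liu and Zhu, 2022, Theorem 1], and hence is not recovered. ∎

**Proof of Proposition 1.** The weighted error of $\mathrm{Sign}(g-t_w)$ equals $(1-w)p^+-\mathbb E[(\eta-w)\mathbb I(g>t_w)]$. Integrate over $t_w$ against a continuous, compactly supported $\chi\ge0$. This shows that $g=f$ maximizes
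$$\mathbb E\int_{-\infty}^{g(X)}\{\eta(X)-\sigma(t)\}\chi(t)\,dt$$
over $\mathcal F$. Its gradient $\mathbb E[\tilde X(\eta-\sigma(f))\chi(f)]$ must vanish for every such $\chi$. So $f$ is multicalibrated and solves (2) at $w=1/2$. ∎

**Proof of Theorem 3.** For a log-concave density and $v\ne0$, define $q_u(v)$ by $\mathbb P(v^\top X>q_u(v))=u$, and put $q_u(0)=0$. This quantile is continuous in $u\in(0,1)$ and positively homogeneous in $v$. We use the following known fact: if the density is also symmetric about a point and $u<1/2$, then $q_u$ is convex [Lagoa et al., 2005; Bobkov, 2010; for uniform distributions, Meyer and Reisner, 1991].

For such a density, fix $\beta\ne0$ and let $\xi(z)=\mathbb E(X\mid\beta^\top X=z)$. We claim that, for each $v$,
$$q_u(v)\ge v^\top\xi(q_u(\beta))\quad\text{for almost every }u<1/2. \tag{S8}$$
This is a form of the quantile gradient formula [Gouriéroux et al., 2000], which we verify without smoothness assumptions. The function
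$$C_a(v)=\int_0^aq_u(v)\,du$$
is the support function of the compact convex set $\{\mathbb E[X\chi(X)]:0\le\chi\le1,\ \mathbb E\chi=a\}$. In direction $\beta$, the maximizing $\chi$ is almost surely unique, namely $\mathbb I(\beta^\top x>q_a(\beta))$. Hence $C_a$ is differentiable at $\beta$, with gradient $\int_0^a\xi(q_u(\beta))\,du$.

Now integrate $q_u(\beta+\varepsilon v)-q_u(\beta)\le\varepsilon q_u(v)$ over a subinterval of $(0,1/2)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Since the subinterval is arbitrary, (S8) follows.

Take $\beta=\beta_{1/2}$ and $Z=\beta^\top X$. By Theorem 1, the two class laws of $Z$ are equivalent and share the same function $\xi$. Let $\alpha_-(z)$ and $\alpha_+(z)$ be the false positive and false negative rates of $\mathrm{Sign}(Z-z)$. On the open interval where both are below $1/2$, both are positive, as are both densities of $Z$.

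Write $q^\pm$ for the quantiles in the two classes. Apply (S8) to the negative class with $(\beta,v)$ and to the positive class with $(-\beta,-v)$. Adding gives
$$q^-_{\alpha_-(z)}(v)+q^+_{\alpha_+(z)}(-v)\ge0 \tag{S9}$$
for almost every $z$ in the interval, and then for every such $z$ by continuity.

If $\mathrm{Sign}(v^\top x-c)$ with $v\ne0$ dominated $\mathrm{Sign}(Z-z)$, we would have $c\ge q^-_{\alpha_-(z)}(v)$ and $-c\ge q^+_{\alpha_+(z)}(-v)$, with one inequality strict. This contradicts (S9). A constant classifier has an error rate equal to $1$, so it cannot dominate either. ∎

**Proof of Theorem 4.** Since $\mathbb E\|X\|^2<\infty$, the implicit function theorem shows that $f_w$ is continuously differentiable in $w$. Apply correct specification on a countable dense set of weights that are not atoms of $\eta(X)$. Continuity then gives
$$f_{\eta(x)}(x)=0\quad\text{for almost every }x. \tag{S10}$$
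Exchanging the labels preserves (S10) and replaces $\rho_w$ by $1/\rho_{1-w}$. We may thus assume that $\rho_w\ge1/2$. By continuity, this holds for all $w$ outside one null set.

Put $\tau=e^{t_w}$. For each $x$, define
$$u=\frac{\eta(x)}{1-\eta(x)},\qquad s=\frac\tau u,\qquad y=\rho_w(x),\qquad\psi=\frac{y-1}{s+y}.$$
By (S10), $y$ satisfies the hypotheses of Lemma S4 as a function of $s$. Moreover,
$$(1-\eta)\psi=(1-\eta)\sigma(f_w)-\eta\,\sigma(-f_w)/\tau,$$
so (2) becomes $\int\tilde x\,\psi\,dQ_-=0$. The $\tau$-derivative of $(1-\eta)\psi$ is $O(1+\|x\|)$ locally uniformly in $\tau$, so we may differentiate under the integral. As $\partial_\tau\log y=\partial_\tau(f_w+t_w)$ is affine in $x$, we obtain
$$\int\partial_\tau\psi\;\partial_\tau\log y\;dQ_-=0.$$
Integrate over $\tau\in[1/n,n]$, use Fubini's theorem, and change variables to $s$:
$$\int\frac1u\int_{1/(nu)}^{n/u}\psi'(\log y)'\,ds\;dQ_-=0.$$
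With $E_n=\{x:1/n<u<n\}$ and $R=1-\psi$, Lemma S4 now gives
$$\frac14\int_{E_n}\frac1u\int_{1/(nu)}^{n/u}\frac{R'^2}R\,ds\;dQ_-\le3\int_{E_n^c}\frac{dQ_-}u.$$
The right side tends to zero because $\int u^{-1}dQ_-\le\mathbb E[1/\eta(X)]<\infty$. By monotone convergence, $R$ is constant in $s$ for $Q_-$-almost every $x$. Since $R(1)=1$, we get $\rho_w(x)=1$ for all $w$. Finally, $Q_-$ is equivalent to $\mathbb P_X$, and $w=1/2$ gives the conclusion. ∎

**Proof of Corollary 2.** If $\lambda$ is affine, then $f_w=\lambda-t_w$, and correct specification holds. For the converse, $\ell=f_w+t_w$ is the unique affine solution of
$$\mathbb E\left[\tilde X\,\frac{e^\ell-e^\lambda}{\{w+(1-w)e^\ell\}(1+e^\lambda)}\right]=0.$$
The left side is continuously differentiable in $(\ell,\lambda,w)\in\mathcal F\times L^\infty(\mathbb P_X)\times[0,1]$. At $\ell=\lambda=g$, it vanishes and has a positive definite derivative in $\ell$, for every $w\in[0,1]$.

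By the implicit function theorem and compactness of $[0,1]$, there is $\varepsilon>0$ such that $\|\lambda-g\|_\infty<\varepsilon$ implies $\|f_w+t_w-\lambda\|_\infty<\log2$ for all $w\in(0,1)$. For small $\varepsilon$, the standing assumptions also hold. Theorem 4 then applies. ∎
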